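# The Complexity of Evaluating Identifiable Effects in Dynamic Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic causal network repeats a small causal graph over time. We determine the worst-case cost of evaluating an identifiable effect in such a network. The observed process is given by a finite list of positive transition matrices, confounders may link consecutive time slices, and the treatment and the outcome each lie in one slice.

For every fixed time-invariant graph, the effect can be computed to any number of bits in polynomial time with a #P oracle. This is optimal, since the problem is #P-hard for one fixed graph. Moreover, for each level of the polynomial hierarchy there is a fixed graph on which distinguishing an effect of at least 2/3 from one of at most 1/3 is hard for that level. If the arcs may change with time, making this distinction is PSPACE-complete, even with a constant number of variables per slice, and hence with bounded degree and treewidth.

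The lower bounds use confounders with exponentially many states. With polynomially many states and a constant number of variables per slice, every identifiable effect can be computed exactly with polynomially many arithmetic operations.

## 1 Introduction

Dynamic Bayesian Networks owe much of their usefulness to the low cost of prediction. When a time slice has few variables, the distribution at a later time is a product of small transition matrices. Causal graphs answer a different kind of question. The ID algorithm [2,3,4] decides whether the effect of an intervention is determined by passive observations, and if so returns a formula for it. That formula may contain nested sums and quotients over exponentially many configurations.

Blondel, Arias and Gavaldà [1] combined the two formalisms in Dynamic Causal Networks (DCN), with the aim of expressing causal effects as matrix products too. Their complete algorithm assumes that the chain of confounders leaving the treatment has finite time span. They close by asking in which cases the output of ID can be evaluated efficiently. The question already arises in their traffic example: if each night's unobserved weather affects both adjacent days, a single chain of confounders runs through the entire history.

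Existing work on such chains concerns the decision problem. Jahn, Karnik and Schulman [5] show that a bounded segment of a time-invariant graph suffices to decide identifiability. They do not address the cost of computing the effect.

Regarding evaluation, Bhattacharyya et al. [6] give efficient algorithms when in-degrees and confounded components are bounded. Dechter et al. [7] bound the cost of empirical plug-in evaluation by widths of the identifying formula, which can be large even on a narrow graph. The closest work is that of Wang and Kwiatkowska [8], who take a probabilistic circuit as input. They show that back-door adjustment is #P-hard on standard circuit classes and give conditions that make it tractable. Dörfler et al. [9] prove PSPACE-completeness for a different problem, the satisfiability of interventional formulas.

Lower bounds in our setting face a particular obstacle. It is not enough for the ID formula to be hard on some input. The input must be exactly the observational distribution of a model on the given graph, in which every variable and every confounder acts locally in time.

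This paper makes the following contributions, for positive Markov observations over a finite horizon.

- We show that on every fixed time-invariant graph, effects of one slice on another can be evaluated with a #P oracle (Theorem 1). No bound on the time span of confounding is needed. The reason is that a DCN always admits a derivation with boundedly many large divisions.
- We give an exact algorithm whose number of arithmetic operations is polynomial when slices have boundedly many variables and confounders have polynomially many states (Theorem 2).
- We prove that Theorem 1 is optimal, and that coarse approximation on fixed graphs reaches every level of the polynomial hierarchy (Theorem 3).
- We prove that without time invariance of the graph, coarse approximation is PSPACE-complete with a constant number of variables per slice (Theorem 4). Thus bounded treewidth, even together with Markov data, does not make identifiable effects tractable unless P = PSPACE.

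## 2 Previous Definitions and Results

### 2.1 Dynamic Causal Networks

**Definition 1 (Temporal graph).** A temporal graph has a finite set $V$ of variables, divided into slices $V_1,\dots,V_n$. Its directed arcs form an acyclic graph, and each stays within a slice or points to the next slice. Each bidirected arc joins two variables in the same or consecutive slices. The *width* is the largest number of variables in a slice.

A *DCN* is a fixed pattern of variables and arcs that is repeated in every slice. It yields one temporal graph for each $n$. As in [5], time starts at a first slice.

**Definition 2 (Model).** A model assigns independent hidden variables, called confounders, to the bidirected arcs. It assigns to each observed variable a conditional distribution given its parents and its incident confounders. All domains are finite.

Domains and mechanisms may depend on time, also in a DCN. We write $P$ for the distribution of the observed variables.

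### 2.2 The ID Algorithm

Fix a topological order that lists the slices in turn. For $A\subseteq V$, let
$$Q[A](v)=P(v_A\mid do(v_{V\setminus A})).$$
This is the product of the mechanisms of $A$, averaged over the confounders. It depends only on $A$ and its parents. Also $Q[V]=P$ and $P(v)\le Q[A](v)\le1$. The *C-components* of $A$ are its connected components under bidirected arcs.

For positive $P$ and $B\subseteq A$, the following rules hold [2].

**Summation.** If $B$ has no child in $A\setminus B$, then $Q[A\setminus B]=\sum_{v_B}Q[A]$.

**Division.** If no bidirected arc joins $B$ to $A\setminus B$, then
$$Q[A\setminus B]=\frac{Q[A]}{Q[B]},\qquad Q[B]=\prod_{i\in B}\frac{Q[A_{\le i}]}{Q[A_{<i}]}. \tag{1}$$
The factors on the right are obtained from $Q[A]$ by summation.

A *derivation* of $S$ is a sequence of such deletions leading from $V$ to $S$. For disjoint $X$ and $Y$, let $D$ consist of $Y$ and its ancestors in the graph with $X$ deleted. Then
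$$P(y\mid do(x))=\sum_{v_{D\setminus Y}}\ \prod_S Q[S], \tag{2}$$
where $S$ ranges over the C-components of $D$. The effect is identifiable if and only if every such $S$ has a derivation, and derivations can be found in polynomial time [2,3,4].

### 2.3 Counting Classes

PH denotes the polynomial hierarchy, with levels $\Sigma_N^p$. For an oracle $O$, the class $\mathrm{GapP}^O$ consists of the differences of two $\#\mathrm P^O$ functions. We use three results, each for $O\in\mathrm{PH}$.

1. A $\#\mathrm P^O$ function can be approximated within a factor $1+1/b$, in time polynomial in $b$ and the input length, with an oracle in PH [10].
2. $\mathrm{GapP}^O$ is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms [11].
3. Every $\#\mathrm P^O$ function lies in $\mathrm{FP}^{\#\mathrm P}$, the class of functions computable in polynomial time with a #P oracle [12].

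## 3 The Evaluation Problem

**Definition 3 (Evaluation).** An instance consists of:

- a temporal graph;
- an initial distribution and $n-1$ transition matrices, written out in full, with positive rational entries;
- disjoint sets $X$ and $Y$, each contained in one slice, with values $x$ and $y$.

It is promised that this Markov chain is the observed distribution of a model on the graph, and that $P(y\mid do(x))$ is identifiable.

The problem **EVAL** asks for the effect to within $2^{-b}$, with $b$ given in unary. The problem **GAP** asks whether the effect is at least $2/3$ or at most $1/3$, given that one of these holds.

Dynamic confounders do not in general produce Markov observations, so the Markov property is an assumption here.

**Lemma 1.** EVAL can be solved in polynomial space.

*Proof.* Evaluate (2) recursively along the derivations, recomputing values when needed. The recursion has polynomial depth. Every $Q[A](v)$ lies between $\min P$ and $1$.

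Measure the error of a positive number by the error of its logarithm. Sums and reciprocals do not increase this error, and products add the errors of their factors. Each deletion therefore multiplies the error by $O(|V|)$. There are at most $|V|$ deletions, so polynomially many bits suffice. ∎

## 4 Evaluation in Dynamic Causal Networks

### 4.1 DCNs with Arbitrary Confounders

The next lemma is the only place where time invariance is used. Its proof cuts and reassembles the time axis, as is done for hedges in [5]. Here the operation is applied to a whole derivation and preserves the horizon.

**Lemma 2 (Few large divisions).** For every DCN there is a constant $c$ with the following property. In every instance on that DCN, each C-component $S$ of $D$ has a derivation in which at most $c$ of the sets removed by division have more than $c$ variables. Such a derivation can be found in polynomial time.

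*Proof.* Let $k$ be the width. Take any derivation of $S$. Refine it so that summations remove single variables and divisions remove single C-components.

*Encoding.* Label each variable *sum*, *div* or *keep* according to its fate, and record whether it belongs to $D$. For a deleted variable $v$, let $h(v)$ be the number of the step that deletes it. Fix $v_0\in S$. For $v\in S$, let $h(v)$ be its distance from $v_0$ along bidirected arcs in $S$. The following conditions hold.

- (a) If $v$ is *sum* and $v\to w$, then $w$ is not *keep* and $h(w)<h(v)$.
- (b) If $v$ is *div* and $v\leftrightarrow w$, then $w$ is not *keep*. Moreover, either $h(w)<h(v)$, or $h(w)=h(v)$ and $w$ is *div*.
- (c) A variable is in $D$ exactly when it is in $Y$, or is outside $X$ and has a child in $D$.
- (d) The *keep* variables lie in $D$, include $v_0$, and include all their bidirected neighbours in $D$. Each of them other than $v_0$ has a bidirected *keep* neighbour with smaller $h$.

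Conversely, consider any labels and any real function $h$ satisfying these conditions. By acyclicity, (c) determines $D$, and then (d) forces the *keep* set to be $S$. Call a *block* a connected component of the *div* variables under bidirected arcs whose ends have equal $h$. By (a) and (b), deleting the *sum* variables and the blocks in increasing order of $h$ is a derivation of $S$.

*Types.* For $t<n$, the *type* of $t$ consists of the labels on $V_t\cup V_{t+1}$ and the weak order that $h$ induces on these variables. The number $M$ of possible types depends only on $k$.

Any sequence of types in which consecutive types agree on their common slice comes from some real function $h$. Indeed, once $h$ is chosen on $V_t$, the values on $V_{t+1}$ can be placed in the required positions relative to those on $V_t$.

Call a slice *special* if it is the first, is the last, or contains $X$, $Y$ or $v_0$. At any other slice $t$, conditions (a)–(d) and agreement on $V_t$ amount to one fixed relation between the types of $t-1$ and $t$. Between consecutive special slices, the types therefore form a walk in a fixed digraph with $M$ nodes. Replacing this walk by another with the same length and endpoints preserves all the conditions.

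*Rearrangement.* In each such walk, mark one occurrence of every visited node. The marks split the walk into at most $M+1$ segments. Remove simple cycles from each segment until it is a path. Reinsert each removed cycle at the marked occurrence of its starting node, placing equal cycles next to each other.

The time axis now consists of a bounded number of pieces. Each is a single step or a repetition of one cycle of length $p\le M$. All of this takes polynomial time.

*Counting large blocks.* Blocks are disjoint, so only boundedly many come within $kM+2$ slices of an endpoint of a piece. Any other block lies inside a piece of some period $p$. Its translates by $0,p,\dots,kp$ are then $k+1$ distinct blocks.

A block meets an interval of slices. If this one met more than $kp$ slices, all $k+1$ translates would meet a common slice, which has only $k$ variables. Hence the block has at most $k^2M$ variables. ∎

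A bounded number of nested sums and quotients could still seem to require a tower of counting oracles. Positivity prevents this.

**Lemma 3 (Bounded nesting).** Start with positive rational functions computable in polynomial time. Apply a fixed number of the following operations: uniform sums of exponentially many terms, uniform products of polynomially many terms, and reciprocals. The resulting function can be computed to within $2^{-b}$ in $\mathrm{FP}^{\#\mathrm P}$, with $b$ given in unary.

*Proof.* Every function $f$ obtained in this way lies between $2^{-p}$ and $2^p$, for a polynomial $p$ in the input length. We prove by induction that, for some $O\in\mathrm{PH}$:

- (i) $f$ can be approximated within a factor $1+1/b$ in polynomial time with oracle $O$;
- (ii) $f$ is within $2^{-b}$ of $F/2^{p'}$, where $F\in\mathrm{GapP}^O$ takes $b$ as an extra input and $p'$ is a polynomial in $b$ and the input length.

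Both statements hold for the initial functions.

Property (i) is clearly preserved by products and reciprocals. For a sum, round the approximations of its terms to multiples of a sufficiently small power of two. After scaling, their sum is a $\#\mathrm P^O$ function, to which result 1 of Section 2.3 applies.

Property (ii) is preserved by sums and products, by result 2 and a polynomial increase in precision. For a reciprocal, use (i) to compute a dyadic rational $a$ with $|1-af|\le1/2$. Then
$$\left|\frac1f-a\sum_{i<L}(1-af)^i\right|\le2^{p-L}.$$
Take $L=p+b+1$ and substitute a sufficiently precise approximation of $f$ from (ii). Result 2 gives (ii) for $1/f$.

Finally, apply result 3 to (ii). ∎

**Theorem 1.** For every fixed DCN, EVAL is in $\mathrm{FP}^{\#\mathrm P}$.

*Proof.* For a component $S$ in (2), take the derivation of Lemma 2. Let $B_1,\dots,B_r$ be the sets removed by division. Let $A_i$ be the set remaining just before $B_i$ is removed, and put $A_{r+1}=S$. Let $Z_i$ be the set of variables summed out before $A_i$ is reached.

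A summed variable is not a parent of any remaining variable. Thus $Q[B_i]$ does not depend on $Z_i$, and induction gives
$$Q[A_i](v)=\sum_{v_{Z_i}}\frac{P(v)}{\prod_{l<i}Q[B_l](v)}. \tag{3}$$

Call $B_i$ *small* if it has at most $c$ variables. In that case $Q[B_i]$ depends on boundedly many variables, so its table has polynomial size. We compute and store these tables in order.

Regard the tables already computed as part of the input. In (1) and (3), only the factors $Q[B_l]$ that are not small need to be expanded recursively, and there are at most $c$ of them. Each entry of the next table is therefore given by an expression of bounded nesting, which Lemma 3 evaluates. Once the tables for all components $S$ are known, the same argument evaluates (2).

Each such expression multiplies the logarithmic error of the tables by at most $n^{O(1)}$. A derivation has at most $kn$ tables, all with entries at least $\min P$. Polynomially many bits of precision therefore suffice. ∎

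### 4.2 Confounders with Few States

In this subsection the graph need not be time-invariant. List the variables as $v_1,\dots,v_M$ in the fixed order.

A *matrix product* for a function $f$ is an expression $f(v)=F_1(v_1)\cdots F_M(v_M)$, where the first factor is a row and the last is a column. Its dimension is the largest number of rows or columns of a factor. Summing out variables does not increase the dimension. Products and differences of functions multiply and add dimensions, respectively.

The *rank* of $f$ is the largest rank of the matrices $f(v_{\le i},v_{>i})$.

The following procedure is the learning algorithm for multiplicity automata of Beimel et al. [13]. We answer its equivalence queries by clearing the denominator.

> **Function DIVIDE$(f,h)$**
>
> INPUT: matrix products for positive functions $f$ and $h$
>
> OUTPUT: a matrix product for $q=f/h$
>
> 1. For $1\le i<M$, let $I_i$ contain one prefix of length $i$ and $J_i$ one suffix of length $M-i$. Let $J_M$ contain the empty suffix.
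> 2. Define $\hat q(v)=\alpha_M$, where $\alpha_1=q(v_1,J_1)$ and $\alpha_{i+1}=\alpha_i\,q(I_i,J_i)^{-1}q(I_iv_{i+1},J_{i+1})$.
> 3. If $f-h\hat q$ is identically zero, return $\hat q$. Otherwise find $v$ at which it is nonzero.
> 4. Take the least $i$ for which $\alpha_{i+1}$ differs from $q(v_{\le i+1},J_{i+1})$, say in column $w$. Add $v_{\le i}$ to $I_i$ and $v_{i+1}w$ to $J_i$. Go to step 2.

**Lemma 4.** DIVIDE returns a matrix product whose dimension is at most the rank of $f/h$. Its number of arithmetic operations is polynomial in that rank and the size of its input.

*Proof.* The matrices $q(I_i,J_i)$ are initially invertible. In step 4 we have $\alpha_i=q(v_{\le i},J_i)$, so the discrepancy in column $w$ is the Schur complement of $q(I_i,J_i)$ in the enlarged matrix. That matrix is therefore invertible too. Hence each $|I_i|$ stays at most the rank of $q$, which bounds the number of rounds.

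Step 3 is the standard zero test [14]. Sweep through the matrix product for $f-h\hat q$, keeping prefixes whose row vectors form a basis for the span of all prefix vectors. To advance, extend these prefixes by every value of the next variable and select a basis again. At the end, either the basis is empty or it supplies $v$. ∎

**Theorem 2.** Consider an instance of width $k$ with at most $d$ joint states per slice. Suppose that it is generated by some model whose confounders have at most $\ell$ states each. Then the effect can be computed exactly with a number of arithmetic operations polynomial in $n$, $k$, $d$ and $\ell^{k^2}$. The algorithm is given neither the model nor $\ell$, and $X$ and $Y$ may extend over any number of slices.

*Proof.* Cut the variable order at any point. The earlier variables with a later child have at most $d^2$ joint values, and at most $4k^2$ bidirected arcs cross the cut. Once these variables and confounders are fixed, the average defining $Q[A]$ splits into an earlier and a later factor. Thus every $Q[A]$ has rank at most $d^2\ell^{4k^2}$.

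The input gives a matrix product for $Q[V]$ of dimension at most $d^2$. Follow the derivations, performing summations directly. For a division, build $Q[B]$ one variable at a time from
$$Q[B_{\le i}]=\frac{Q[B_{<i}]\,Q[A_{\le i}]}{Q[A_{<i}]}\qquad(i\in B),$$
and then form $Q[A]/Q[B]$. Use DIVIDE for each quotient. Multiply the factors of (2) one at a time, calling DIVIDE with denominator $1$ after each product.

Every output of DIVIDE is some $Q[A]$, so the rank bound applies throughout. There are polynomially many calls. ∎

## 5 Hardness of Evaluation

We encode a quantified formula in a Markov chain whose entries are easy to compute. We then construct a model that generates exactly this chain and in which an identifiable effect gives the truth value. The reduction outputs only the graph, the chain and the query. The model has to exist, but need not be efficiently computable. Notation in this section is independent of Section 4.

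### 5.1 The Observed Chain

Consider a sentence
$$\exists w_N\,\neg\exists w_{N-1}\cdots\neg\exists w_1\ \Phi(w_1,\dots,w_N),$$
where the $w_j$ are blocks of bits and $\Phi$ is in conjunctive normal form. Deciding its truth is PSPACE-complete, and is $\Sigma_N^p$-complete for fixed $N$ [15].

Let $m$ be the total number of bits. For $z,z'\in\{0,1\}^m$, let $\varphi_j(z,z')$ say that $z$ and $z'$ agree on blocks $j+1,\dots,N$. For $j=1$, also require $\Phi(z)$. Write each $\varphi_j$ with the same number $q\ge1$ of clauses, adding tautologies as needed. Define $f_0=0$ and
$$f_j(z')=1\iff\text{some }z\text{ satisfies }\varphi_j(z,z')\text{ and }f_{j-1}(z)=0.$$
Then $f_N$ is constant and equals the truth value of the sentence.

**Variables.** Cell $0$ consists of two bits $a_0,x'_0$. For $1\le j\le N$, cell $j$ consists of:

- a register $u_j=(z_j,r_j,p_j)$, with $z_j\in\{0,1\}^m$ and bits $r_j,p_j$;
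- the path $\sigma_j$ of a small automaton, called the monitor;
- three bits $x_j,a_j,x'_j$.

Put $z_{N+1}=0$ and $p_{N+1}=0$, and abbreviate
$$b_j=x_j\oplus r_j,\qquad \beta_j=x'_j\oplus p_{j+1}.$$
There are two final bits, $X_2$ and $Y$. We write $X_1=x'_N=\beta_N$.

**Schedules.** The bits $r_j,x_j,a_j,p_{j+1},x'_j$ appear in a slice $t_j$. The final bits appear in slice $n=t_N$. We use two schedules.

- *Parallel:* bit $i$ of every $z_j$ appears in slice $i$, and all $t_j$ equal $m$.
- *Serial:* bit $i$ of $z_j$ appears in slice $(j-1)m+i$, and $t_j=(j+1)m$.

**Parameters.** Define the following rationals, in this order. Each has polynomially many bits.
$$C=2^{m+2},\quad \Lambda=(100\,C^N)^2,\quad \gamma=\frac1{C\Lambda},\quad \varepsilon=\frac1{16qC\Lambda},\quad \rho=2^{-4n(2m+3)},$$
$$\theta=\frac{\rho\varepsilon}{16C^2\Lambda},\quad s=\frac{\rho\theta}{6C\Lambda},\quad \nu=\frac{\varepsilon s}{8C},\quad \eta=C\Lambda\varepsilon s^2,\quad \delta=\rho\gamma s,\quad \tau=\frac{s\sqrt\Lambda}{10}.$$

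**Distribution.** The registers and $x'_0$ are independent and uniform. Independently, $a_0=1$ with probability $s$.

Monitor $j$ makes one step per slice, from the first bit of $z_j$ through $t_j$. It chooses a uniform clause of $\varphi_j$ and records whether the bits of $(z_j,z_{j+1})$ satisfy it. In slice $t_{j-1}$ it also records $\beta_{j-1}$ and $\beta_{j-1}a_{j-1}$. It thus has $8q$ states. After every step, with probability $\nu/n$, its state is replaced by a uniform state.

The final state of a path $\sigma$ determines a number $\kappa_\sigma(1)$:

| Recorded $\beta$ | Recorded $\beta a$ | Clause | $\kappa_\sigma(1)$ |
|---|---|---|---|
| 0 | any | any | $s$ |
| 1 | 0 | any | $\nu$ |
| 1 | 1 | satisfied | $\varepsilon$ |
| 1 | 1 | violated | $1/2$ |

Put $\kappa_\sigma(0)=1-\kappa_\sigma(1)$. With $\kappa=\kappa_{\sigma_j}$, the triple $(b_j,a_j,\beta_j)$ is drawn from
$$K(b,a,\beta)=\begin{cases}
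\delta\,\kappa(b)&\beta=1,\\
(s-\delta)\kappa(b)+\eta&\beta=0,\ a=1,\\
(1-s-\delta)\kappa(b)-\eta&\beta=0,\ a=0.
\end{cases} \tag{4}$$
This determines $x_j$ and $x'_j$. The entries sum to one. They are positive because $\delta<s<1/4$ and $\eta<\nu/2\le\kappa(b)/2$.

If $\beta_N=0$, the bits $X_2$ and $Y$ are independent and fair. If $\beta_N=1$, their law given everything earlier is specified by
$$\Pr(X_2=1)=\kappa_*(a_N),\qquad \Pr(X_2=x,\,Y=1)=0.9\,\tau\quad(x=0,1), \tag{5}$$
where $\kappa_*(0)=\tau$ and $\kappa_*(1)=1/10$.

Call this distribution $P_0$. Every rule reads only the current and previous slices, and every outcome has positive probability. Under either schedule, $P_0$ is therefore a Markov chain with positive transition matrices.

### 5.2 A Recursion That Evaluates the Sentence

We define numbers $\mu_j(z')$, beginning with $\mu_0=s$. Let $g_j(b\mid\beta,z,z')$ be the mean of $\kappa_\sigma(b)$ when monitor $j$ is run on $z,z',\beta$ and a bit $a$ that equals $1$ with probability $\mu_{j-1}(z)$. Set
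$$\mu_j(z')=s+\frac\eta C\sum_{z,\beta,b}\frac1{g_j(b\mid\beta,z,z')}. \tag{6}$$
The sum has $C$ terms. Reciprocals act as negations and sums as disjunctions, as in the analysis of NAND trees in [16].

**Lemma 5.** Put $\psi_j=\mu_j/s$. For $1\le j\le N$,
$$1\le\psi_j\le C\Lambda,\qquad \varepsilon s/2\le g_j(1\mid\cdot)\le C\Lambda s, \tag{7}$$
and
$$\psi_j(z')=1+\zeta+\Lambda\sum_{z:\,\varphi_j(z,z')}\frac{1+\zeta_z}{\psi_{j-1}(z)}, \tag{8}$$
where $0\le\zeta\le1/4$ and $|\zeta_z|\le1/(2C)$. Moreover, $\psi_j(z')\le C^j$ if $f_j(z')=0$, and $\psi_j(z')\ge\Lambda C^{-j}$ if $f_j(z')=1$.

*Proof.* We use induction, starting from $\psi_0=1$. The monitor is disturbed with probability at most $\nu$. Hence $g_j(1\mid0,z,z')$ is within $\nu$ of $s$.

Let $\chi$ be the fraction of clauses violated by $(z,z')$. Then $g_j(1\mid1,z,z')$ is within $\nu$ of
$$(1-\mu_{j-1}(z))\,\nu+\mu_{j-1}(z)\big(\varepsilon(1-\chi)+\chi/2\big).$$
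This gives the bounds on $g_j$ in (7).

If $\chi=0$, then $g_j(1\mid1,z,z')$ equals $\varepsilon\mu_{j-1}(z)$ with relative error at most $2\nu/(\varepsilon s)=1/(4C)$. These terms of (6) give the sum in (8). Every other term has $g_j\ge s/(4q)$. Their total contribution to $\psi_j$ is at most $4q\eta/s^2=1/4$. This proves (8), which gives $1\le\psi_j\le C\Lambda$ because $\psi_{j-1}\ge1$.

If $f_j(z')=1$, some $z$ in the sum has $\psi_{j-1}(z)\le C^{j-1}$. It contributes at least $\Lambda C^{-j}$. If $f_j(z')=0$, every $z$ in the sum has $\psi_{j-1}(z)\ge\Lambda C^{1-j}$, so
$$\psi_j(z')\le2+2^{m+1}C^{j-1}\le C^j. \qquad∎$$

Write $\mu_N$ for $\mu_N(0)$, and put
$$g_*=\tau(1-\mu_N)+\mu_N/10,\qquad \theta_*=0.9\,\tau/g_*. \tag{9}$$
Then $\tau\le g_*\le1/10$ and $\theta_*\le0.9$. By Lemma 5, $\mu_N/10\le\tau/100$ if $f_N=0$, and $\mu_N/10\ge100\tau$ if $f_N=1$. Hence
$$f_N=0\ \Rightarrow\ \theta_*>0.89,\qquad f_N=1\ \Rightarrow\ \theta_*<0.01. \tag{10}$$

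### 5.3 A Second Process with the Same Observations

We now generate $P_0$ in a way that makes $\theta_*$ a causal effect. The process keeps several secret versions of some variables and publishes one of them. A secret coin thereby decides whether a later draw is driven by the published version or by another one.

Draw the following secrets independently, for $1\le j\le N$ and $c,e\in\{0,1\}$:

- a bit $c_j$ with mean $\gamma$;
- a uniform register $u_j^{ce}$ and a bit $\omega_j^{ce}$ with mean $\theta$;
- two bits $a_0^0,a_0^1$ with mean $s$, and a bit $e_{N+1}$ with mean $\theta_*$.

For $j\le N$, put $e_j=\omega_j^{c_j0}\vee\omega_j^{c_j1}$. Its mean is $\theta'=2\theta-\theta^2$.

Publish $u_j=u_j^{c_je_{j+1}}$ for every $j$. Publish $a_0=a_0^{e_1}$ and a fair bit $x'_0$. Then perform the following rules for $j=1,\dots,N$. Within cell $j$, abbreviate
$$\mu=\mu[1]=\mu_j(z_{j+1}),\qquad \mu[0]=1-\mu,\qquad g(b)=g_j(b\mid\beta_{j-1},z_j,z_{j+1}).$$

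1. For $e=0,1$, run an independent copy $\sigma_j^e$ of the monitor. It reads the published $z_j,z_{j+1},\beta_{j-1}$ and the secret $a_{j-1}^e$. Publish $\sigma_j=\sigma_j^{e_j}$.

2. Draw $b_j=b$ with probability
$$\frac{\kappa_{\sigma_j^0}(b)-\theta'g(b)}{1-\theta'},$$
and publish $x_j=b_j\oplus r_j$.

3. For $e=0,1$, write $u_j^{0e}=(z,r,p)$ and draw a bit $a_j^e$ with mean
$$\frac1{1-\gamma}\left(s-\gamma\mu+\frac{\omega_j^{0e}\,\eta}{\theta\,g_j(x_j\oplus r\mid x'_{j-1}\oplus p,\ z,\ z_{j+1})}\right).$$
Publish $a_j=a_j^{e_{j+1}}$.

4. Draw $\beta_j$ with mean $c_j\delta/(\gamma\,\mu[a_j])$, and publish $x'_j=\beta_j\oplus p_{j+1}$.

At the end, if $X_1=0$, publish independent fair bits $X_2$ and $Y$. If $X_1=1$, draw $X_2$ with mean
$$\frac{\kappa_*(a_N^0)-0.9\,\tau}{1-\theta_*}.$$
In that case, draw $Y$ with mean $e_{N+1}$ if $X_2=1$, and with mean $e_{N+1}\,g_*/(1-g_*)$ if $X_2=0$. These final means lie in $[0,1]$ by the bounds following (9).

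Rules 2–4 are also valid. By (7), they depend on whole registers only through coins of probability at most $\rho$:

- In rule 2, write $\kappa=\kappa_{\sigma_j^0}(1)$. Propose $b_j=1$ with probability $\kappa/(1-\theta')$, and veto the proposal with probability $\theta'g(1)/\kappa\le2\theta C\Lambda s/\nu=\rho$.
- In rule 3, the mean is nonnegative because $\gamma\mu\le s$. It is at most $2s+4C\Lambda s/\theta\le\rho$.
- In rule 4, the mean is at most $\delta/(\gamma s)=\rho$.

**Lemma 6.** The published variables have distribution exactly $P_0$.

*Proof.* Fix values for all published variables, and let every rule read these fixed values. Their probability is the expectation, over the secrets, of a product with one factor per published variable. That factor is the conditional probability that its rule returns the fixed value.

Let $F_j$ be the product of the factors for cells $0,\dots,j$. It depends on the secrets of later cells only through $e_{j+1}$. Let $\Pi_j$ be the corresponding product in the definition of $P_0$. We claim that, for either value $e$ assigned to $e_{j+1}$,
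$$\mathbb E F_j=\Pi_j,\qquad\text{and if }\beta_j=1,\quad \mathbb E\big[F_j\,a_j^{1-e}\big]=\Pi_j\,\mu_j(z_{j+1}). \tag{11}$$
This is immediate for $j=0$. Assume it for $j-1$.

*Rules 1 and 2.* Let $W$ be the factor of $\sigma_j$ in $P_0$. Write $\kappa=\kappa_{\sigma_j}(b_j)$ and $g=g(b_j)$. Multiply $F_{j-1}$ by the factors of $\sigma_j$ and $x_j$. Average over the earlier secrets and the two monitors, holding $e_j$ fixed. The result is $\Pi_{j-1}W\pi_{e_j}$, where
$$\pi_0=\frac{\kappa-\theta'g}{1-\theta'},\qquad \pi_1=g.$$

For $e_j=0$ this holds because rule 2 uses the published path. For $e_j=1$, rule 2 uses the other path, which is run on $a_{j-1}^0$. If $\beta_{j-1}=1$, that bit has weighted mean $\mu_{j-1}(z_j)$ by (11). If $\beta_{j-1}=0$, the monitor ignores it. In both cases $\kappa_{\sigma_j^0}(b_j)$ averages to $g$, and so does the probability in rule 2.

Note that $\pi_{e_j}$ has mean $\kappa$ given either value of $c_j$.

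*The register and rules 3 and 4.* The factor of $u_j$ contributes $1/C$ and fixes $u_j^{c_je}=u_j$. We omit the common factor $\Pi_{j-1}W/C$ from the weights below.

Suppose $c_j=1$. Then $e_j$, $u_j^{1e}$, $a_j^0$ and $a_j^1$ are independent. In rule 3, the triple $(x_j\oplus r,\ x'_{j-1}\oplus p,\ z)$ is uniform. By (6), each of $a_j^0,a_j^1$ has mean
$$\frac{s-\gamma\mu+(\mu-s)}{1-\gamma}=\mu.$$
The event $c_j=1,\ a_j^e=a,\ a_j^{1-e}=a'$ therefore has weight $\gamma\kappa\,\mu[a]\,\mu[a']$.

The outcome $\beta_j=1$ requires $c_j=1$. Multiplying by the probability in rule 4 gives $\delta\kappa\,\mu[a']$. This matches the first line of (4) and proves both parts of (11) when $\beta_j=1$.

Suppose $c_j=0$. Now $u_j^{0e}=u_j$, so the value of $g_j$ in the rule for $a_j^e$ is $g$. Also, $\omega_j^{0e}=1$ forces $\pi_{e_j}=g$. The event $c_j=0,\ a_j^e=1$ thus has weight
$$\kappa(s-\gamma\mu)+\theta g\cdot\frac{\eta}{\theta g}=\kappa(s-\gamma\mu)+\eta.$$

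Adding the two cases, $a_j=1$ has total weight $s\kappa+\eta$, and $a_j=0$ has total weight $(1-s)\kappa-\eta$. Subtracting the weight $\delta\kappa$ of $\beta_j=1$ gives the other two lines of (4). This proves (11).

*The final bits.* The case $\beta_N=0$ is immediate. Let $\beta_N=1$. By (11), $e_{N+1}$ is independent of the published cells. If $e_{N+1}=0$, then $a_N^0=a_N$. If $e_{N+1}=1$, then $a_N^0$ has conditional mean $\mu_N$, so $X_2$ has conditional mean $g_*$.

Since $\theta_*g_*=0.9\tau$, the conditional probability of $X_2=1$ is $\kappa_*(a_N)$. For each $x$, that of $(X_2,Y)=(x,1)$ is $\theta_*g_*$. This is (5). ∎

### 5.4 Placing the Process on a Temporal Graph

The second process carries secrets over long intervals and consults whole registers. We now obtain both abilities from local arcs.

**Definition 4 (Protocol).** A protocol is a fixed sequence of steps in time order, each assigned to an agent and a slice. An agent either has no memory, or has a private memory and makes one to four steps in each slice of an interval. In a step, an agent may:

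- *read* outputs published earlier in the slice;
- *inspect* the memory of agents that have already acted in the slice;
- toss coins, update its own memory, and publish an output.

Reads and inspections are fixed in advance.

An agent with memory may also toss a *rare coin* at a step other than its first. The probability of this coin is an arbitrary function $\lambda(d)\le\rho$ of a string $d$ of at most $2m+3$ bits. Each bit of $d$ must have been available to the agent at some specified step, but need not have been stored.

The masking in the next proof is related to the parity constructions of [3].

**Lemma 7.** Every protocol is realized by a model on a temporal graph with one variable per step. Each variable consists of the output of its step and some extra bits. The extra bits are uniform and independent of each other and of all outputs.

Between different agents, directed arcs run only from a step to a step that reads or inspects it. Bidirected arcs between different agents arise only from inspections.

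*Proof.* The memory left by a step is needed by that agent's next step and by any step that inspects it. For each recipient, add a directed and a bidirected arc, and put a uniform key on the bidirected arc. The sender appends its memory XOR the key to its value. The recipient recovers the memory from that value and the key.

The outputs and the recovered memories do not depend on the keys, and each key is used once. The appended bits are therefore uniform and independent as claimed. A read needs only a directed arc.

For a rare coin, consider the $L\le4n$ bidirected arcs between consecutive steps of the agent up to the toss. Add to each confounder an independent uniform guess of $d$. Each of these steps checks that its incident guesses agree with each other and with the bits of $d$ available at that step. One additional memory bit records whether all checks have passed.

The checks all pass exactly when every guess equals $d$. Given everything else in the run so far, this has probability $\rho'=2^{-L|d|}\ge\rho$. If they pass, the last step obtains $d$ from its guess and returns $1$ with probability $\lambda(d)/\rho'$. Otherwise it returns $0$. The guesses and the additional bit affect nothing else, so the coin has the required law. ∎

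We divide the process of Section 5.3 among the following agents with memory.

- $\mathsf H_j$, for $1\le j\le N+1$, draws and holds $u_{j-1}^{ce}$, $\omega_{j-1}^{ce}$ and $a_{j-1}^e$, where these exist. For $j\le N$, it also runs both copies of monitor $j$ and publishes $x_j$. The agent $\mathsf H_{N+1}$ publishes $X_2$.
- $\mathsf B_j$, for $0\le j\le N$, publishes $x'_j$. For $j\ge1$, it holds $c_j$.
- $\mathsf R$ holds $e_{N+1}$.

The memoryless *selectors* $\mathsf U_j,\mathsf A_j,\mathsf S_j$ publish $u_j,a_j,\sigma_j$. They do so by inspecting the agents that hold the secret versions and the selecting bits. A last memoryless agent $\mathsf Y$ inspects $\mathsf R$, reads $X_1$ and $X_2$, and publishes $Y$.

The steps of a slice occur in this order.

1. The agents with memory draw their secrets. The bits $c_j,\omega_j^{ce},e_{N+1}$ are drawn at the holder's first step. Each bit of $u_j^{ce}$ is drawn in the slice where the corresponding bit of $u_j$ is due.
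2. The agents $\mathsf U_j$ publish.
3. For $j=0,\dots,N$ in turn: $\mathsf H_j$ advances its monitors, $\mathsf S_j$ publishes, $\mathsf H_j$ publishes, $\mathsf H_{j+1}$ draws $a_j^0$ and $a_j^1$, $\mathsf A_j$ publishes, and $\mathsf B_j$ publishes. The first three steps are omitted for $j=0$.
4. $\mathsf H_{N+1}$ and then $\mathsf Y$ publish.

A step with no output due publishes an independent fair bit.

By the bounds preceding Lemma 6, the veto in rule 2 and the draws in rules 3 and 4 are rare coins. Each depends on at most two strings of $m$ bits and three further bits. Thus no agent stores a register. Every agent uses at most three rare coins, and its memory holds at most two monitor states and a constant number of other bits.

**Lemma 8.** In the resulting graph, $P(Y\mid do(X_1,X_2))$ is identifiable. In the resulting model,
$$P(Y=1\mid do(X_1=1,X_2=1))=\theta_*.$$

*Proof.* Delete the variables of the agents in the order
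$$\mathsf S_1,\dots,\mathsf S_N,\quad \mathsf B_0,\mathsf A_0,\quad \mathsf H_1,\mathsf U_1,\mathsf B_1,\mathsf A_1,\quad\dots,\quad \mathsf H_N,\mathsf U_N,\mathsf B_N,\mathsf A_N,\quad \mathsf H_{N+1}.$$

Selectors are never inspected. Nobody reads $\mathsf S_j$. Only $\mathsf B_j$ reads $\mathsf A_j$, and only $\mathsf H_{j-1},\mathsf B_{j-1},\mathsf H_j$ read $\mathsf U_j$. When its turn comes, a selector therefore has no remaining children and can be removed by summation.

The bit $e_j$ is obtained by inspecting $\mathsf H_{j+1}$ and $\mathsf B_j$, or $\mathsf R$ when $j=N+1$. The selectors inspect the following agents:

- $\mathsf S_j$ inspects $\mathsf H_j$ and the holders of $e_j$;
- $\mathsf A_j$ inspects $\mathsf H_{j+1}$ and the holders of $e_{j+1}$;
- $\mathsf U_j$ inspects $\mathsf H_{j+1}$, $\mathsf B_j$ and the holders of $e_{j+1}$.

Each selector is deleted before every agent that it inspects. The only other inspection is that of $\mathsf R$ by $\mathsf Y$. When its turn comes, an agent $\mathsf H_j$ or $\mathsf B_j$ therefore has no bidirected arc to the rest and can be removed by division.

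Finally, sum out the earlier steps of $\mathsf Y$, which have no children. What remains is $Y$ together with the steps of $\mathsf R$. This is the set $D$ of (2), and it is a single C-component. Hence the effect is identifiable.

The variables $X_1$, $X_2$ and $Y$ carry no masked memory, so they are single bits. The intervention does not affect $\mathsf R$, and it makes $Y=e_{N+1}$. ∎

### 5.5 The Lower Bounds

By Lemmas 6 and 7, the observed distribution of the model is $P_0$ together with independent uniform bits. It is thus a positive Markov chain.

Each variable carries a bounded number of masked memories, so it has polynomially many values. Whenever the width is bounded, the transition matrices have polynomial size. They can be written down in polynomial time from Section 5.1, without computing any $\mu_j$.

**Theorem 3 (Fixed DCNs).** For every $N\ge1$ there is a DCN on which GAP is $\Sigma_N^p$-hard. For $N=1$, EVAL on this DCN is #P-hard under polynomial-time Turing reductions.

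*Proof.* Use the parallel schedule, with every agent active in every slice. Give each step, in every slice, all the arcs that it needs in any slice. The order of steps within a slice is fixed, so the graph remains acyclic. It is a DCN that depends only on $N$. The reading and inspection relations between agents are unchanged, so the proof of Lemma 8 still applies.

By (10), the effect $P(Y=0\mid do(X_1=1,X_2=1))$ exceeds $0.99$ if the sentence is true and is below $0.11$ otherwise. This proves the first statement.

For $N=1$, let $J\le2^m$ be the number of assignments satisfying $\Phi$. Since $\psi_0=1$, equation (8) gives
$$\left|\frac{\psi_1-1}{\Lambda}-J\right|\le\frac{J}{2C}+\frac1{4\Lambda}<\frac14.$$
By (9),
$$\psi_1=\frac{0.9\,\tau/\theta_*-\tau}{s\,(1/10-\tau)},$$
and $\theta_*\ge9\tau$. Polynomially many bits of the effect therefore determine $J$. ∎

**Theorem 4 (Time-varying arcs).** There is a constant $k$ such that GAP is PSPACE-complete on temporal graphs of width at most $k$. Hardness holds with two binary treatment variables and one binary outcome, all in the last slice.

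*Proof.* Membership is Lemma 1. For hardness, let $N$ be part of the input and use the serial schedule.

Give $\mathsf R$ and $\mathsf Y$ the index $N+1$. Let an agent of index $j$ be active only in the slices $t$ with $|t-jm|\le3m$. This covers all its duties. The earliest is the inspection of $\mathsf H_j$ by $\mathsf U_{j-2}$ in slice $(j-3)m+1$, and the latest is in slice $t_j=(j+1)m$.

At most seven indices are active in any slice, so the width is bounded by an absolute constant. Lemma 8 and (10) complete the reduction. ∎

## 6 Conclusions and Future Work

Theorems 1 and 3 show that, for positive Markov data and effects of one slice on another, evaluation on the hardest fixed DCNs is polynomial-time equivalent to counting. Theorem 4 shows that time invariance of the graph cannot be dropped from Theorem 1 unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$. Its graphs have bounded degree and treewidth. On these same instances, every observational marginal is computable in polynomial time, and a constant number of repetitions of the experiment decides GAP with high probability.

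Theorem 2 gives a tractable case of the kind sought in [1], with no restriction on the time span of confounding. The number of states of the confounders appears nowhere in the ID formula, yet it bounds the cost of evaluating that formula.

Our lower bounds use time-dependent transition matrices with exponentially small entries and polynomially many states per slice. We do not know whether they persist for a single transition matrix, or for entries bounded away from zero. It also remains open to extend Theorem 1 to treatments spread over arbitrarily many slices, and to characterize the individual DCNs on which evaluation takes polynomial time.
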